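\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\ut}{\mathbf{u}}
\newcommand{\vt}{\mathbf{v}}
\newcommand{\wt}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Optimal density control of particle swarms without upper bounds on the actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a swarm of diffusing particles in the unit cube of $\R^d$, $d\ge2$, which is steered towards a target density by nonnegative actuators on the faces. For $d=2$ and a quadratic cost, Sinigaglia, Manzoni and Braghin proved that an optimal control exists when the actuators obey a pointwise upper bound. We remove this bound. If the controls are penalized in $L^p$ with $p\ge d$, an optimal pair exists among probability-valued weak solutions, for every initial probability measure and every square-integrable target. The original planar problem is the endpoint $p=d=2$. For $1\le p<d$, existence fails for a Dirac initial datum and a suitable target. At the endpoint the drift is supercritical and the density can collapse to a point, so the energy method does not apply. We replace it with an estimate showing that the displacement of a particle is sublinear in the control energy. Uniqueness of the state is claimed only for bounded controls.
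\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{assive} particles can be arranged into a prescribed pattern by fields generated outside their workspace. When the particles are many, the object to be controlled is their density, which solves a Kolmogorov forward equation. In the model of Sinigaglia, Manzoni and Braghin \cite{SMB}, the workspace is a square with reflecting sides, and each point of a side carries an actuator that pushes along the corresponding row or column. The resulting Optimal Control Problem (OCP) weighs the terminal distance from a target against the $L^2$ norm of the actuation.

The existence theorem \cite[Theorem~3]{SMB} assumes an initial density in $L^2$ and the constraint $0\le u\le u_{\max}<\infty$. Its compactness argument rests on $u_{\max}$, through estimates that grow exponentially in $u_{\max}^2$. In this paper we show that the cost alone is enough.

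\subsection{Literature survey on existence of optimal velocity fields}

Existence results for bilinear control of the Fokker--Planck equation commonly work with velocity fields that are bounded in space. This is the case for the space-time controls of Fleig and Guglielmi \cite{FG} and of Albi, Choi, Fornasier and Kalise \cite{ACFK}, and for the time-dependent controls of Aronna and Tr\"oltzsch \cite{AT}. Glowinski, Song, Yuan and Yue \cite{GSYY} need only an $L^2$ cost. Their fields are divergence-free and their boundary conditions are of Dirichlet type, so the control drops out of the energy identity. No bound is needed either when the control cost is weighted by the density, since that cost is convex in density and flux; see, e.g., \cite{Daudin}. Neither structure is present here.

The closest tool for unbounded drifts is Krylov's occupation estimate. In \cite{K1} it yields solutions of stochastic equations with drift in $L^{d+1}(\R^{d+1})$, and their stability under \emph{strong} convergence of the drift. Lower bounds on exit times are obtained in \cite{K2} when a scale-invariant norm of the drift is small. A minimizing sequence converges only weakly and satisfies no smallness condition. For our fields, Krylov's estimate and H\"older's inequality prevent concentration of the flux if $p>d$. If $p=d$, they bound the flux only in $L^1$, and a concentrating flux could transport mass that the limit control does not account for.

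This can really happen for general fields. Heydecker \cite{H} shows that, on the two-dimensional torus, smooth solutions with drifts bounded in $L^2$ can converge to a path along which mass jumps. A proof for the planar problem must therefore use the row and column structure.

\subsection{Main contributions and paper organization}

Our results hold in every dimension $d\ge2$.
\begin{enumerate}
\item In a time $\tau$, controls with $d$-th power integral $\En$ move a particle on average by at most $\theta\En+C_\theta\sqrt\tau$, for \emph{every} $\theta>0$ (Theorem~\ref{thm:disp}). Krylov's estimate gives this for one fixed $\theta$. We deduce that probability-valued weak solutions are stable under weak $L^d$ convergence of the controls (Theorem~\ref{thm:comp}).
\item With an $L^p$ control cost, $p\ge d$, the OCP has a solution in this class, without any upper bound on the controls and for every initial probability measure (Theorem~\ref{thm:main}). This is the main result. It is false for $1\le p<d$, by an example with a Dirac initial datum (Theorem~\ref{thm:sharp}).
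\item If $p\ge d$, there is no upper bound, and the actuation decays with distance, then the optimal terminal states converge to any given target probability density in $L^2$ as the control weight vanishes (Proposition~\ref{prop:track}).
\end{enumerate}
Section~\ref{sec:state} treats the state problem, Section~\ref{sec:ocp} treats the OCP, and Section~\ref{sec:concl} lists what remains open. The results on the state problem are proved in the Appendix. For standard facts of stochastic calculus we refer to \cite{RY}.

\section{Density dynamics: the state problem}\label{sec:state}

Let $\Omega=(0,1)^d$, $T>0$, $\mu>0$ and $c\in\R$. We write $\hat x_i$ for the point $x$ with its $i$-th coordinate deleted, and $d'=d/(d-1)$. A control $\ut=(u_i^\pm)_{i=1}^d$ consists of $2d$ Borel functions on $\Sigma=[0,1]^{d-1}\times(0,T)$, and $\norm{\ut}_p^p=\sum_{i,\pm}\int_\Sigma|u_i^\pm|^p$. It generates the field
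\begin{equation}\label{eq:v}
v_i(x,t)=u_i^+(\hat x_i,t)\,e^{-cx_i}-u_i^-(\hat x_i,t)\,e^{-c(1-x_i)},
\end{equation}
and the state problem is
\begin{equation}\label{eq:state}
\begin{cases}
\partial_tq+\nabla\cdot(-\mu\nabla q+\vt q)=0&\text{in }\Omega\times(0,T),\\
(-\mu\nabla q+\vt q)\cdot\mathbf n=0&\text{on }\partial\Omega\times(0,T),\\
q(0)=q_0,
\end{cases}
\end{equation}
where $q_0$ is a probability measure on $\overline\Omega$. For $d=2$ this is the model of \cite{SMB}. A linear change of time multiplies $T$, the controls and the control weight by positive constants, so we take $\mu=1/2$ from now on.

\begin{definition}\label{def:weak}
A \emph{weak solution} of \eqref{eq:state} is a narrowly continuous curve $(q(t))_{t\in[0,T]}$ of probability measures on $\overline\Omega$, with a density for a.e.\ $t$, such that $\vt q\in L^1(\Omega\times(0,T))$ and
\begin{equation}\label{eq:weak}
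\int\phi\,dq(t)-\int\phi\,dq_0=\int_0^t\!\!\int_\Omega\Big(\frac12\Delta\phi+\vt\cdot\nabla\phi\Big)q\,dx\,dr
\end{equation}
for all $t\in[0,T]$ and all $\phi\in C^2(\R^d)$ that are even and $2$-periodic in each variable.
\end{definition}

These test functions have zero normal derivative on $\partial\Omega$, which encodes the no-flux condition.

We estimate weak solutions through particle paths. Let $F(x)=\operatorname{dist}(x,2\mathbb Z)$, applied componentwise; it folds $\R^d$ onto $\overline\Omega$. On an interval $I=[s,t]$, consider an adapted $\R^d$-valued process
\[
X(r)=X(s)+\int_s^rV(r')\,dr'+W(r)-W(s),\qquad\E\int_I|V|\,dr<\infty,
\]
where $W$ is a Brownian motion for a filtration $(\Fi_r)$ and $V$ is progressively measurable. In the \emph{free case} we put $Y=X$ and $O=\R^{d-1}$. In the \emph{folded case} we put $Y=F(X)$ and $O=[0,1]^{d-1}$, and we require $I\subset[0,T]$. We say that $X$ is \emph{dominated} by nonnegative Borel functions $a_1,\dots,a_d\in L^d(O\times I)$ if
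\[
|V_i(r)|\le a_i(\hat Y_i(r),r),\qquad i=1,\dots,d.
\]
For $I$ and its subintervals we set
\[
\En(I)=\sum_{i=1}^d\int_I\int_Oa_i^d,\qquad\beta(I)=\sum_{i=2}^d\int_I\int_Oa_i^d,\qquad\sigma(I)=\En(I)+|I|^{1/2},
\]
and we call $\En(I)$ the \emph{energy} of $I$.

Two operations preserve domination. One is to set the drift to zero after a stopping time. The other is to restrict to $[r,t]$ and condition on an event of $\Fi_r$. Consequently, every estimate valid for all dominated processes also holds conditionally on the past. Constants may depend on $d$, and in the folded case on $T$.

\begin{lemma}[Particle representation]\label{lem:rep}
Let $\ut\in L^d$ and let $q$ be a weak solution. There is a process on $[0,T]$, dominated in the folded case by $a_i=e^{|c|}(|u_i^+|+|u_i^-|)$, such that $Y(t)$ has law $q(t)$ for all $t$.

If $\ut$ is bounded, there is exactly one weak solution. It is the law of a normally reflected Brownian motion in $\overline\Omega$ with drift $\vt$. For $q_0\in L^2(\Omega)$ it coincides with the variational solution.
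\end{lemma}
\noindent The proof is in Appendix~\ref{app:rep}.

\begin{remark}[Finite energy allows collapse]
The variational setting of \cite{SMB} cannot be kept for all controls in $L^d$. Fix $t_0\in(0,T)$ and $\frac{d-1}{2d-1}<\lambda<\frac12$, and let $g(t)=A(t_0-t)^\lambda$ with $g(0)>1$. For $t<t_0$ put $u_i^-=2e^{|c|}|g'(t)|$ on $[0,2g(t)]^{d-1}$, and let the controls vanish otherwise. Then $\ut\in L^d$, and $\ut$ is bounded away from $t_0$.

For large $A$, the driving noise satisfies $|W(t)-W(s)|\le g(s)$ for all $s\le t\le t_0$ with probability close to one. As long as $Y\in[0,2g]^d$, each coordinate has drift at most $2g'$. On this event Skorokhod's formula gives
\[
Y_i(t)\le\max\{1-g(0)+2g(t),\,g(t)\}<2g(t),
\]
so $Y$ stays in the shrinking cube. Hence $q(t_0)$ has an atom at the origin, even for smooth $q_0$. A one-dimensional collapse of this kind appears in \cite{H}.
\end{remark}

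The next lemma adapts \cite[Sections 4 and 5]{K1} to the structure \eqref{eq:v}.

\begin{lemma}[Occupation estimates]\label{lem:occ}
Let $X$ be dominated on $I=[s,t]$, in either case. Then $\hat Y_i(r)$ has a density $m_i(\cdot,r)$ for a.e.\ $r$. For Borel $f\ge0$, integers $k\ge1$ and $\omega=1/(dd')$,
\begin{gather}
\norm{m_i}_{d'}\le C\sigma^{1/d'},\qquad\E\int_I|V|\,dr\le C\En^{1/d}\sigma^{1/d'},\label{eq:occ1}\\
\E\Big(\int_If(\hat Y_i(r),r)\,dr\Big)^k\le C_k\big(\sigma^{1/d'}\norm f_d\big)^k,\qquad\E\sup_{r\in I}|X(r)-X(s)|^k\le C_k\sigma^k,\label{eq:occ2}\\
\E\sup_{r\in I}|X_1(r)-X_1(s)|\le C\sigma^{1-\omega}\big(\beta+|I|^{1/2}\big)^\omega.\label{eq:occ3}
\end{gather}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:occ}.

By \eqref{eq:occ3}, efficient motion along $x_1$ needs energy from the actuators of the other directions, which keep the particle in a thin row. This confinement always has a chance to fail.

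\begin{lemma}[Slipping backwards]\label{lem:slip}
For every $\Lambda\ge1$ there is $\pi_\Lambda>0$ such that, in the free case, $\En(I)\le\Lambda|I|^{1/2}$ implies
\[
\PP\big(X_1(t)-X_1(s)\le-\Lambda|I|^{1/2}\big)\ge\pi_\Lambda.
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:slip}.

These two facts lead to our central estimate.

\begin{theorem}[Sublinear displacement]\label{thm:disp}
For every $\theta>0$ there is $C_\theta$, depending only on $\theta$ and $d$, such that every dominated process in the free case satisfies
\begin{equation}\label{eq:disp}
\E\sup_{r\in I}|X(r)-X(s)|\le\theta\,\En(I)+C_\theta|I|^{1/2}.
\end{equation}
In the folded case the same bound holds for $\E\min\{1,\sup_{r\in I}|X(r)-X(s)|\}$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:disp}.

Estimate \eqref{eq:disp} is useful on intervals where $\En(I)$ is much larger than $|I|^{1/2}$. At the remaining times the marginals gain a logarithm of integrability.

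\begin{lemma}[Higher integrability of the marginals]\label{lem:log}
Let $X$ be dominated on $[0,T]$ in the folded case, with $\En([0,T])\le\En_0$. For every integer $M\ge2$ there is an open set $B\subset(0,T)$ whose components $G$ satisfy
\[
\sum_G|G|^{1/2}\le\eta_M:=(T/M)^{1/2}+2\En_0/M,
\]
and such that, for each $i$,
\[
\int_{(0,T)\setminus B}\int_Om_i^{d'}\log^+m_i\le C(d,T,M,\En_0).
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:log}.

\begin{theorem}[Weak stability of the state problem]\label{thm:comp}
Let $\ut^n\rightharpoonup\ut$ weakly in $L^d$, and let $q^n$ be any weak solutions for $\ut^n$ with initial datum $q_0$. Along a subsequence, $q^n\to q$ in $L^1(\Omega\times(0,T))$ and $q^n(t)\to q(t)$ narrowly for every $t\in[0,T]$, where $q$ is a weak solution for $\ut$. In particular, every $\ut\in L^d$ admits a weak solution.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:comp}.

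\section{The optimal control problem}\label{sec:ocp}

Let $q_T\in L^2(\Omega)$, $\alpha>0$, $1\le p<\infty$ and $0<u_{\max}\le\infty$. A pair $(q,\ut)$ is \emph{admissible} if $\ut\in L^p$, $0\le u_i^\pm\le u_{\max}$, and $q$ is a weak solution for $\ut$. The OCP is
\begin{equation}\label{eq:ocp}
J(q,\ut)=\frac12\norm{q(T)-q_T}_{L^2(\Omega)}^2+\frac\alpha2\norm{\ut}_p^p\quad\longrightarrow\quad\min_{(q,\ut)\text{ admissible}},
\end{equation}
with $J=+\infty$ if $q(T)$ has no density in $L^2$. By Lemma~\ref{lem:rep}, the choice $p=d=2$, $u_{\max}<\infty$, $q_0\in L^2$ gives the problem of \cite{SMB}.

\subsection{Analysis of the Optimal Control Problem}

\begin{theorem}[Existence of an optimal control]\label{thm:main}
Let $p\ge d\ge2$, $\alpha>0$ and $0<u_{\max}\le\infty$. For every probability measure $q_0$ on $\overline\Omega$ and every $q_T\in L^2(\Omega)$, there is an admissible pair $(\bar q,\bar\ut)$ of finite cost that minimizes $J$ among all admissible pairs.
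\end{theorem}

\begin{proof}
The zero control has finite cost, because the Neumann heat kernel at time $T$ is bounded. Let $(q^n,\ut^n)$ be a minimizing sequence. Then $\ut^n$ is bounded in $L^p$ and $q^n(T)$ is bounded in $L^2$. Along a subsequence, $\ut^n\rightharpoonup\bar\ut$ in $L^p$, and hence in $L^d$. The constraints define a closed convex set, so $\bar\ut$ satisfies them.

Theorem~\ref{thm:comp} gives a further subsequence and a weak solution $\bar q$ for $\bar\ut$ with $q^n(T)\to\bar q(T)$ narrowly. By the $L^2$ bound, $\bar q(T)\in L^2$ and the convergence is weak in $L^2$. Both terms of $J$ are weakly lower semicontinuous, so $J(\bar q,\bar\ut)\le\liminf_nJ(q^n,\ut^n)$.
\end{proof}

\begin{remark}
The same argument applies to optimal pairs for $u_{\max}=n$ as $n\to\infty$. A subsequence converges to a pair that is admissible for $u_{\max}=\infty$ and costs no more than any bounded nonnegative control. Signed initial data are also covered, if a state is defined as a difference of nonnegative weak solutions starting from $q_0^+$ and $q_0^-$. One applies Theorem~\ref{thm:comp} to each part after normalizing its mass.
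\end{remark}

\subsection{Sharpness of the exponent}

For $p<d$, a concentrated swarm can be carried along an edge almost instantly and almost for free. Cheap transport of concentrated mass also underlies the examples in \cite{H}; here it has to be produced by the fields \eqref{eq:v}.

\begin{theorem}[Nonexistence for $p<d$]\label{thm:sharp}
Let $1\le p<d$, $\alpha>0$ and $u_{\max}=\infty$. Let $q_0$ be the Dirac mass at $(\frac14,0,\dots,0)$, and let $q_T$ be the uncontrolled state at time $T$ issued from the Dirac mass at $(\frac12,0,\dots,0)$. Then the infimum in \eqref{eq:ocp} is zero and is not attained.
\end{theorem}

\begin{proof}
A pair of zero cost has $\ut=0$. Testing with $\cos\pi x_1$ then shows $q(T)\ne q_T$. So it suffices to construct bounded controls whose cost tends to zero.

Choose $\gamma>0$ with $\gamma(p-1)<d-p$. For large $n$ put $\ell=1/(4n)$ and $h=\ell^{2+\gamma}$. We run $n$ cycles of duration $3h$, indexed by $\xi=\frac14+k\ell$, $0\le k<n$, and then switch the controls off. Put
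\[
\Pi_\xi=[\xi,\xi+20\ell]\times[0,\ell]^{d-1},\qquad\Pi'_\xi=[\xi-2\ell,\xi+40\ell]\times[0,20\ell]^{d-1}.
\]
During cycle $\xi$, each control vanishes outside the projection of $\Pi'_\xi$ on its face. Inside it, the nonzero controls in three successive phases of length $h$ are:
\begin{enumerate}
\item $u_2^+=10\ell/h$ where $x_1\le\xi+5\ell$;
\item $u_1^+=10e^{c\xi}\ell/h$ where $x_2\ge4\ell$;
\item $u_i^-=20e^c\ell/h$ for $i\ge2$.
\end{enumerate}
In $\Pi'_\xi$ the corresponding velocities are $10\ell/h$, $10\ell/h$ and $-20\ell/h$, up to factors $1+O(\ell)$.

Outside an event of probability at most $Cn\exp(-\ell^{-\gamma}/C)$, each coordinate of the driving noise oscillates by at most $\ell$ during each cycle. Assume this, and let the particle start a cycle in $\Pi_\xi$. It stays in $\Pi'_\xi$, with $Y_i\le13\ell$ for $i\ge2$. There are three cases.
\begin{itemize}
\item If initially $Y_1\le\xi+4\ell$, the particle is lifted throughout phase 1, and $Y_2\ge8\ell$ throughout phase 2. The drift then moves $Y_1$ by an amount in $[9\ell,11\ell]$.
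\item If initially $Y_1>\xi+6\ell$, it is not lifted, so $Y_2\le2\ell$ and $Y_1$ has no drift.
\item Otherwise the drift moves $Y_1$ by an amount in $[0,11\ell]$.
\end{itemize}
In each case the cycle ends with $Y_1\in[\xi+\ell,\xi+21\ell]$. By Skorokhod's formula, phase 3 leaves $Y_i\le\max\{13\ell-19\ell+\ell,\ell\}=\ell$ for $i\ge2$. Thus the particle ends the cycle in $\Pi_{\xi+\ell}$.

It follows that $q(3nh)$ converges narrowly to the Dirac mass at $(\frac12,0,\dots,0)$, while $3nh\to0$. Continuity of the Neumann heat kernel gives $q(T)\to q_T$ in $L^2$. Finally,
\[
\norm{\ut}_p^p\le Cn\,h\,\ell^{d-1}(\ell/h)^p\le C\ell^{\,d-p-\gamma(p-1)}\to0.\qedhere
\]
\end{proof}

\subsection{Vanishing control weight}

Controllability is left open in \cite[Remark~3]{SMB}. Without the upper bound, its approximate version holds for every target density.

\begin{proposition}[Convergence to the target]\label{prop:track}
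Let $c>0$, $p\ge d$ and $u_{\max}=\infty$, and let $q_T\in L^2(\Omega)$ be a probability density. If $(q_\alpha,\ut_\alpha)$ are optimal pairs, then $q_\alpha(T)\to q_T$ in $L^2$ as $\alpha\to0$.
\end{proposition}

\begin{proof}
By comparison with a fixed control, it suffices to bring $q(T)$ arbitrarily close to $q_T$ with bounded nonnegative controls.

Let $\xi:[0,1]\to[0,1]$ be continuous and let $i\ne k$. For a time $h$, use only $u_i^+=h^{-2}e^{c\xi(x_k)}$ and $u_i^-=h^{-2}e^{c(1-\xi(x_k))}$. Then $v_i=-2h^{-2}\sinh(c(x_i-\xi(x_k)))$. The other coordinates have no drift and move by $o(1)$ in probability as $h\to0$. Let $\xi_0$ be the initial value of $\xi(Y_k)$, and put $g=\E(Y_i-\xi_0)^2$. Reflection can only decrease $g$, so It\^o's formula gives
\[
g'\le-4ch^{-2}g+o(h^{-2})+1.
\]
Hence the final value of $g$ tends to zero, uniformly in the initial law. In the limit, this operation replaces $x_i$ by $\xi(x_k)$.

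Fix $t_1\in(0,T)$ and use no control until $T-t_1$, when the law of $Y_2$ has no atoms. Then replace $x_1$ by $\xi_1(x_2)$, and afterwards $x_i$ by $\xi_i(x_1)$ for $i=2,\dots,d$. Let $\nu$ be a finitely supported probability measure whose atoms have distinct first coordinates. Choose $\xi_2,\dots,\xi_d$ to interpolate the atoms, and choose $\xi_1$ so that the law of $\xi_1(Y_2)$ is close to the first marginal of $\nu$. The resulting laws approximate $\nu$ narrowly, and such measures $\nu$ approximate $q_T$.

With no control for the remaining time, the terminal states approximate in $L^2$ the Neumann heat flow of $q_T$ at time $t_1$. This tends to $q_T$ as $t_1\to0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Within the class of weak solutions, the OCP without upper bounds is solvable for all initial probability measures and all $L^2$ targets exactly when $p\ge d$. For the quadratic cost this means $d=2$.

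Several questions are not settled here. For unbounded controls we have proved neither uniqueness of the state nor optimality conditions. We do not know whether the minimum equals the infimum over bounded controls. We also do not know whether existence can fail for $p<d$ when $q_0\in L^2$.

\appendices

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}

On $\mathbb T=(\R/2\mathbb Z)^d$, let $\tilde q(t)$ be the average of the images of $q(t)$ under the $2^d$ changes of sign of the coordinates. Put $\tilde v_i(x,t)=F'(x_i)v_i(F(x),t)$, with $F'$ the left derivative. Applying \eqref{eq:weak} to the corresponding average of a function in $C^2(\mathbb T)$ shows that
\[
\partial_t\tilde q=\tfrac12\Delta\tilde q-\nabla\cdot(\tilde\vt\tilde q)\quad\text{on }\mathbb T.
\]

We use the superposition principle \cite[Theorem~2.5]{Trevisan}. It concerns a narrowly continuous probability solution $(\nu_t)$ of a Fokker--Planck equation on $\R^n$ whose drift and possibly degenerate covariance are Borel and integrable for $d\nu_t\,dt$. It states that the $\nu_t$ are the time marginals of a solution of the associated martingale problem on continuous paths.

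Apply it after embedding $\mathbb T$ smoothly in $\R^{2d}$. The paths stay on the embedded torus, and we lift them to a process $X$ in $\R^d$. By L\'evy's characterization, $X(t)-X(0)-\int_0^t\tilde\vt(X,r)\,dr$ is a Brownian motion. This proves the first assertion.

Let $P_t=e^{t\Delta/2}$ on $\mathbb T$. Solving the equations for the Fourier coefficients gives
\begin{equation}\label{eq:duh}
\tilde q(t)=P_{t-s}\tilde q(s)-\int_s^t\nabla\cdot P_{t-r}(\tilde\vt\tilde q)(r)\,dr,\qquad\norm{\nabla P_t}_{L^1\to L^1}\le Ct^{-1/2}.
\end{equation}
If $\ut$ is bounded, the total variation distance $\psi(t)$ between two solutions satisfies $\psi(t)\le C\int_0^t(t-r)^{-1/2}\psi(r)\,dr$, so $\psi=0$. This argument does not use positivity, so it also identifies the variational solution.

For existence, Girsanov's theorem gives a solution of $dX=\tilde\vt(X,t)\,dt+dW$ with initial law $q_0$ and with a density at positive times. By It\^o's formula the law of $F(X)$ satisfies \eqref{eq:weak}. By Tanaka's formula $F(X)$ is a reflected Brownian motion with drift $\vt$.\qed

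\section{Proof of Lemma \ref{lem:occ}}\label{app:occ}

Put $\tau=|I|$. Let $U$ be a continuous $\R^n$-valued semimartingale on $I$ whose martingale part is a standard Brownian motion, and let $b$ be the expected total variation of its remaining part. Krylov's estimate is
\begin{equation}\label{eq:krylov}
\E\int_If(U(r),r)\,dr\le C(b+\tau^{1/2})^{n/(n+1)}\norm f_{n+1},\qquad f\ge0.
\end{equation}
For $n\ge2$ this is a special case of \cite[Lemma~4.1]{K1}.

For $n=1$ we recall the local time argument. Let $U'$ be an independent copy of $U$, let $g_h$ be the Gaussian density of variance $h$, and take $\psi$ with $\psi''=g_{2h}$ and $|\psi'|\le\frac12$. It\^o's formula for $\psi(U-U')$ gives
\[
\int_I\norm{g_h*\operatorname{Law}(U(r))}_2^2\,dr=\E\int_Ig_{2h}(U-U')\,dr\le2b+\tau^{1/2}.
\]
Letting $h\to0$ yields \eqref{eq:krylov}.

Put $D_k=\E\int_I|V_k|\,dr$. In the folded case $dY_k=F'(X_k)\,dX_k+dL^0-dL^1$, where $L^0$ and $L^1$ increase only when $Y_k=0$ and $Y_k=1$, respectively. It\^o's formula for $Y_k(1-Y_k)$ bounds the expected increment of $L^0+L^1$ by $2D_k+\tau^{1/2}+\tau$. In both cases, \eqref{eq:krylov} for $U=\hat Y_i$ and duality therefore give the densities $m_i$, with
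\begin{equation}\label{eq:loop}
\norm{m_i}_{d'}\le C\Big(\tau^{1/2}+\sum_{k\ne i}D_k\Big)^{1/d'},\qquad D_i\le\norm{a_i}_d\norm{m_i}_{d'}.
\end{equation}
The finite number $D=\sum_iD_i$ satisfies $D\le C\En^{1/d}(\tau^{1/2}+D)^{1/d'}$. Hence $D\le C\sigma$, and \eqref{eq:occ1} follows.

Next, $\tau^{1/2}+\sum_{k\ge2}D_k\le C(\beta+\tau^{1/2})^{1/d}\sigma^{1/d'}$. Inserting this in \eqref{eq:loop} with $i=1$ bounds $D_1$ by the right side of \eqref{eq:occ3}. The Brownian part contributes $C\tau^{1/2}$, which obeys the same bound.

Finally, let $A_r=\int_r^tf(\hat Y_i(r'),r')\,dr'$. Then
\[
\E A_s^k=k\,\E\int_If(\hat Y_i(r),r)\,\E[A_r^{k-1}\mid\Fi_r]\,dr.
\]
Induction on $k$, using the estimates in conditional form, proves the first bound in \eqref{eq:occ2}. Taking $f=a_i$ gives the second.\qed

\section{Proof of Lemma \ref{lem:slip}}\label{app:slip}

Divide $I$ into $n$ steps of length $h=|I|/n$ and energies $\En_1,\dots,\En_n$. By \eqref{eq:occ1} and Young's inequality, the integral of $|V|$ over step $k$ has conditional mean at most $\sqrt h/40+C\En_k$. It exceeds twenty times this number with conditional probability at most $0.05$. The increment of $W_1$ is below $-\sqrt h$ with probability greater than $0.15$.

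So with conditional probability at least $0.1$, the increment of $X_1$ over step $k$ is at most $-\sqrt h/2+20C\En_k$. With probability at least $10^{-n}$ this happens at every step, and then
\[
X_1(t)-X_1(s)\le(-\sqrt n/2+20C\Lambda)|I|^{1/2}.
\]
It remains to choose $n$ large in terms of $\Lambda$.\qed

\section{Proof of Theorem \ref{thm:disp}}\label{app:disp}

The folded case follows from the free case. Condition on the unit lattice cube containing $X(s)$, and switch the drift off when $|X-X(s)|$ reaches $1$. The new process is dominated in the free case, with energy at most $3^{d-1}\En(I)$.

In the free case write $\Delta([r,r'])=X_1(r')-X_1(r)$. Let $\kappa$ be the infimum of the numbers $k\ge0$ for which some $C$ satisfies
\[
\E\Delta(I)\le k\,\En(I)+C|I|^{1/2}
\]
for all intervals, all functions $a_i$ and all dominated processes. By Lemma~\ref{lem:occ}, $\kappa$ is finite. It depends only on $d$.

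We shall prove $\kappa=0$. If $\kappa>0$, a nearly extremal control must spend its confining energy in a thin moving tube. Particles slip out of the tube, and too little energy is left outside to bring them back.

\subsection*{Step 1: A pathwise speed limit}

Put $H=\sup_{s\le r\le r'\le t}\big(\Delta([r,r'])-\kappa\En([r,r'])\big)\ge0$. We claim that, for every $\varepsilon>0$,
\begin{equation}\label{eq:H}
\E H\le\varepsilon\En(I)+C_\varepsilon|I|^{1/2}.
\end{equation}
Split $I$ into $n$ pieces of energy $\En(I)/n$. The increment of $X_1$ over each piece has conditional mean at most $(\kappa+\varepsilon/2)\En(I)/n+C'_\varepsilon|I|^{1/2}$. Let $S$ be the maximal modulus of the martingale formed by the centred increments. Let $S'$ be the largest oscillation of $X_1$ on a piece. By Doob's inequality and \eqref{eq:occ2},
\[
\E(S+S')\le C\sqrt n\,\big(\En(I)/n+|I|^{1/2}\big).
\]
Summing over the pieces contained in $[r,r']$ gives $H\le\frac\varepsilon2\En(I)+nC'_\varepsilon|I|^{1/2}+2S+2S'$. A large $n$ yields \eqref{eq:H}.

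If $\kappa=0$, then \eqref{eq:H}, applied after permutations and reflections of the coordinates, proves \eqref{eq:disp}. Suppose from now on that $\kappa>0$.

\subsection*{Step 2: A nearly extremal process}

Below, $C$ depends only on $d$, and $\delta>0$ is small in terms of $d$. Put $\varepsilon=\delta/120$ and $N=21\max\{1,C_\varepsilon\}/\varepsilon$. Then
\begin{equation}\label{eq:fast}
|I|^{1/2}\le21\En(I)/N\quad\Longrightarrow\quad|I|^{1/2}\le\varepsilon\En(I)\ \text{ and }\ \E H\le2\varepsilon\En(I).
\end{equation}
The last bound remains true on subintervals of $I$, after conditioning, and for processes dominated by smaller functions.

By the definition of $\kappa$, for every $L$ there is an example with $\E\Delta(I)>(\kappa-\varepsilon)\En(I)+L|I|^{1/2}$. Since $\E\Delta(I)\le C\sigma(I)$, the ratio $|I|^{1/2}/\En(I)$ tends to zero as $L\to\infty$. The scaling $X(r)\mapsto\lambda X(r/\lambda^2)$ multiplies $\Delta$, $\En$ and $|I|^{1/2}$ by $\lambda$. So, for arbitrarily small $\tau$, there is a dominated process on $[0,\tau]$ with
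\begin{equation}\label{eq:extremal}
\En([0,\tau])=1,\qquad\E\Delta([0,\tau])\ge\kappa-\varepsilon.
\end{equation}
Fix one with $4N\sqrt\tau<1$. Define the energy clock $y(r)=\En([0,r])$, the lag $Z(r)=\kappa y(r)-X_1(r)$, and the tubes
\[
\mathcal T(z,b)=\{(x_1,r):|\kappa y(r)-x_1-z|\le b\}.
\]
For $i\ge2$ the variable $x_1$ is an argument of $a_i$. We may therefore denote by $\beta(I;z,b)$ the part of the integral $\beta(I)$ that comes from outside $\mathcal T(z,b)$.

\subsection*{Step 3: The confining energy lies in a tube}

Call $I=[s,t]\subset[0,\tau]$ \emph{efficient} if $R=\En(I)>0$, $|I|^{1/2}\le21R/N$ and $\E\Delta(I)\ge(\kappa-\delta)R$. We claim that there is then a number $z(I)$ such that
\begin{equation}\label{eq:tube}
\beta(I;z(I),7\delta R)\le8\delta R/\kappa,\qquad\beta(I)\ge\beta_0R,
\end{equation}
where $\beta_0>0$ depends only on $d$.

The second bound follows from \eqref{eq:occ3}, which gives $\kappa R/2\le CR^{1-\omega}(\beta(I)+\delta R)^\omega$.

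For the first, partition the values of $Z(s)$ into intervals of length $\delta R$. Condition on one of them for which the mean of $\Delta(I)$ is still at least $(\kappa-\delta)R$, and let $z(I)$ be its centre. For $r\in I$ we have $-H\le Z(r)-Z(s)\le Z(t)-Z(s)+H$. Thus
\[
\E\sup_{r\in I}|Z(r)-Z(s)|\le\E\big(Z(t)-Z(s)+2H\big)\le3\delta R,
\]
and the supremum is at most $6\delta R$ with probability at least $\frac12$.

Switch the drift off when $|Z-z(I)|$ reaches $7\delta R$. The new process is dominated by $a_1$ and by the restrictions of $a_2,\dots,a_d$ to the tube. These functions have energy $R-\beta'$, where $\beta'=\beta(I;z(I),7\delta R)$. With probability at least $\frac12$, the first coordinate of the new process still increases by at least $(\kappa-6\delta)R$. Applying \eqref{eq:fast} to it gives $\frac12(\kappa\beta'-6\delta R)\le\delta R$. This proves \eqref{eq:tube}.

If $I'\subset I$ are both efficient and $\En(I')\ge\En(I)/2$, then
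\begin{equation}\label{eq:compare}
|z(I)-z(I')|\le14\delta\En(I).
\end{equation}
Otherwise the two tubes are disjoint, and \eqref{eq:tube} gives $\beta_0\En(I)/2\le\beta(I')\le16\delta\En(I)/\kappa$. This is false for small $\delta$.

\subsection*{Step 4: A partition at the diffusive scale}

Call $I$ \emph{fast} if $N|I|^{1/2}\le\En(I)$. Start from $[0,\tau]$, which is fast, and divide it into two intervals of equal energy. If both are fast, repeat the procedure on each. Otherwise keep the undivided interval and call it a \emph{block}. A block satisfies
\begin{equation}\label{eq:block}
N|I|^{1/2}\le\En(I)\le2N|I|^{1/2}.
\end{equation}
The intervals of generation $n$ have total length at most $2^{-n}N^{-2}$. By absolute continuity of $y$, we can stop at a generation whose total energy is at most $1/20$. This gives a finite partition of $[0,\tau]$ into fast intervals $I_j=[t_j,t_{j+1}]$. Put $\rho_j=\En(I_j)$ and $y_j=y(t_j)$.

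Call $j$ \emph{good} if:
\begin{enumerate}
\item[(i)] $I_j$ is a block and $y_j\le\frac12$;
\item[(ii)] $\rho_k\le20(y_k-y_j)$ for all $k>j$;
\item[(iii)] $\E\Delta([t_j,t])\ge(\kappa-\delta)\En([t_j,t])$ for all $t\in[t_{j+1},\tau]$.
\end{enumerate}
The indices satisfying (i) carry energy at least $\frac12-\frac1{20}$. If (ii) fails because of $k$, then $[y_j,y_{j+1}]\subset[y_k-\rho_k/20,y_k]$. So the indices failing (ii) carry energy at most $\frac1{20}$.

For each $j$ failing (iii), choose an interval $[t_j,t]$ that violates it. From this finite family select intervals with disjoint interiors whose total energy $\En'$ is at least half the energy of the union. Each selected interval starts at a partition point, so the uncovered part of each $I_k$ is a single subinterval, possibly empty. Applying \eqref{eq:fast} on these subintervals and using \eqref{eq:extremal}, we get
\[
\kappa-\varepsilon\le\kappa+2\varepsilon-\delta\En'.
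\]
The indices failing (iii) thus carry energy at most $6\varepsilon/\delta=\frac1{20}$. Altogether,
\begin{equation}\label{eq:good}
\sum_{j\text{ good}}\rho_j\ge\frac13.
\end{equation}

Let $j$ be good. If $t\in(t_k,t_{k+1}]$ with $k>j$, then (ii) gives
\[
(t-t_j)^{1/2}\le(y_{k+1}-y_j)/N\le21(y_k-y_j)/N.
\]
Hence every interval $I=[t_j,t]$ with $t\ge t_{j+1}$ is efficient. Put $z_j=z(I_j)$ and $R=\En(I)$. Shorten $I$ repeatedly, halving its energy until it is at most $2\rho_j$, and then pass to $I_j$. Summing \eqref{eq:compare} along this chain and using \eqref{eq:tube} gives
\begin{equation}\label{eq:cone}
|z(I)-z_j|\le28\delta R,\qquad\beta(I;z_j,35\delta R)\le8\delta R/\kappa.
\end{equation}

Now let $j<k$ both be good, and put $R'=\max\{y_k-y_j,\rho_k\}$. Since $y_k\le\frac12$, there is $t\ge t_{k+1}$ with $y(t)=y_k+R'$. Apply \eqref{eq:compare} to $[t_k,t]\subset[t_j,t]$, and \eqref{eq:cone} to both intervals. With (ii) this yields
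\begin{equation}\label{eq:centres}
|z_k-z_j|\le112\,\delta R'\le C\delta(y_k-y_j).
\end{equation}

\subsection*{Step 5: Particles away from the tube hardly move}

There is $\zeta=C\delta^{\omega/2}>35\delta$ with the following property. Let $j$ be good, $t\ge t_{j+1}$, $R=\En([t_j,t])$ and $s\in[t_j,t]$. On the event $Z(s)-z_j\notin[-(\kappa+2\zeta)R,\,2\zeta R]$,
\begin{equation}\label{eq:freeze}
\PP\Big(\sup_{s\le r\le t}|X_1(r)-X_1(s)|\le\zeta R\ \Big|\ \Fi_s\Big)\ge1-\zeta.
\end{equation}

To see this, switch the drift off at the first entrance into $\mathcal T(z_j,35\delta R)$ after time $s$. The new process is dominated by $a_1$ and by the restrictions of $a_2,\dots,a_d$ to the complement of the tube. By \eqref{eq:occ3} and \eqref{eq:cone}, the maximal displacement of its first coordinate has conditional mean at most $C\delta^\omega R\le\zeta^2R$. So this displacement is at most $\zeta R$ with probability at least $1-\zeta$. In that case the lag of the new process stays at distance greater than $\zeta R$ from $z_j$, because $\kappa y$ increases by at most $\kappa R$. The tube is then never entered, and the two processes coincide. This proves \eqref{eq:freeze}.

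For good $j$ define the event
\[
K_j=\{-(\kappa+2\zeta)\rho_j\le Z(t_j)-z_j\le2\zeta\rho_j\}.
\]
Outside $K_j$, estimates \eqref{eq:freeze} and \eqref{eq:occ2} and the Cauchy--Schwarz inequality give
\[
\E[\Delta(I_j)\mid\Fi_{t_j}]\le(\zeta+C\zeta^{1/2})\rho_j\le\kappa\rho_j/2.
\]
For every $j$, this conditional mean is at most $(\kappa+2\varepsilon)\rho_j$ by \eqref{eq:fast}. Summing and comparing with \eqref{eq:extremal}, we find $\sum_{j\text{ good}}\rho_j\PP(K_j^c)\le6\varepsilon/\kappa\le\frac1{12}$. By \eqref{eq:good},
\begin{equation}\label{eq:core}
\sum_{j\text{ good}}\rho_j\PP(K_j)\ge\frac14.
\end{equation}

\subsection*{Step 6: Too much mass is left behind}

For good $j$ let
\[
A_j=K_j\cap\Big\{Z(r)-z_j\ge\frac\kappa4\big(y(r)-y_j\big)\ \text{ for all }r\in[t_{j+1},\tau]\Big\}.
\]
These events are disjoint. Indeed, if $j<k$ and $R=y_k-y_j$, then on $A_j\cap K_k$ property (ii) and \eqref{eq:centres} give
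\[
\kappa R/4\le Z(t_k)-z_j\le2\zeta\rho_k+C\delta R\le(40\zeta+C\delta)R,
\]
which is impossible for small $\delta$.

We now bound $\PP(A_j)$ from below. Put $\Lambda=2N(\kappa+1)$. By \eqref{eq:block} and Lemma~\ref{lem:slip}, we have $\Delta(I_j)\le-(\kappa+1)\rho_j$ with conditional probability at least $\pi_\Lambda$. On $K_j$ this implies $Z(t_{j+1})-z_j\ge\kappa\rho_j$.

Put $R_i=\min\{2^i\rho_j,1-y_j\}$, and let $n$ be the first index with $R_n=1-y_j$. Since $\rho_j\le2N\sqrt\tau<\frac12$, we have $1\le n\le1+\log_2(1/\rho_j)$. Choose times $s_0=t_{j+1}<\dots<s_n=\tau$ with $y(s_i)-y_j=R_i$.

Suppose that $Z(s_i)-z_j\ge\kappa R_i/2$. For $\zeta<\kappa/8$, estimate \eqref{eq:freeze} applies with $s=s_i$ and $t=s_{i+1}$. With conditional probability at least $1-\zeta$, for all $r\in[s_i,s_{i+1}]$,
\[
Z(r)-z_j\ge\frac\kappa4R_i+\kappa\big(y(r)-y(s_i)\big)\ge\frac\kappa4\big(y(r)-y_j\big).
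\]
If $i+1<n$, the first inequality also gives $Z(s_{i+1})-z_j\ge\kappa R_{i+1}/2$, so we can iterate. Taking $\delta$ so small that $1-\zeta\ge2^{-1/2}$, we obtain
\[
\PP(A_j)\ge\pi_\Lambda(1-\zeta)^n\PP(K_j)\ge\tfrac12\pi_\Lambda\,\rho_j^{1/2}\,\PP(K_j).
\]
Together with \eqref{eq:core} and $\rho_j\le2N\sqrt\tau$, this gives
\[
1\ge\sum_{j\text{ good}}\PP(A_j)\ge\frac{\pi_\Lambda}{8\,(2N\sqrt\tau)^{1/2}}.
\]
The constants $N$ and $\pi_\Lambda$ do not depend on $\tau$, which can be arbitrarily small. This contradiction proves $\kappa=0$.\qed

\section{Proof of Lemma \ref{lem:log}}\label{app:log}

We derive a reverse H\"older inequality from the occupation estimate, following an idea of Fabes and Stroock \cite{FS}. We then use the level-set argument behind Gehring's lemma \cite{Gehring}. In this proof $m=m_i$, and $C$ may depend on $d,T,M,\En_0$.

Put $h=T/M$. Let $B$ be the union of $(0,h)$ and of all open intervals $I\subset(0,T)$ with $\En(I)>M|I|^{1/2}$. A compact subinterval of a component $G$ is covered by finitely many of these intervals, with no point in more than two. Hence $|G|^{1/2}\le2\En(G)/M$, with an extra term $h^{1/2}$ for the component containing $(0,h)$. This proves the first assertion.

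Consider open boxes $Q=S\times I$. Here $S\subset O$ is a dyadic cube of side $\ell=2^{-k}$, $k\ge0$, and $I$ belongs to the partition of $(h,T)$ into intervals of length $h\ell^2$. Each box has $2^{d+1}$ children.

Suppose that $I\not\subset B$. Let $I^*$ be the open interval of twice the length with the same right endpoint. Then $\En(I^*)\le M|I^*|^{1/2}$, so $\sigma(I^*)\le C\ell$. Let $f\ge0$ vanish outside $Q$, with $\norm f_d=1$, and put $A=\int_If(\hat Y_i(r),r)\,dr$. For $s\in I^*\setminus I$, the two bounds in \eqref{eq:occ2}, with $k=2$ and $k=2d$ respectively, give
\[
\E[A\mid\Fi_s]\le\E[A^2\mid\Fi_s]^{1/2}\,\PP(A>0\mid\Fi_s)^{1/2}\le C\ell^{1/d'}\Big(1+\frac{\operatorname{dist}(\hat Y_i(s),S)}\ell\Big)^{-d}.
\]
Extend $m$ by zero, and let $\mathcal M_x$ and $\mathcal M_t$ be the Hardy--Littlewood maximal operators in space and in time. The last factor is integrable over $\R^{d-1}$. Taking expectations and using duality, we get, for a.e.\ such $s$ and all $x\in S$,
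\[
\norm m_{L^{d'}(Q)}\le C\ell^{1/d'+d-1}\mathcal M_xm(x,s)\le C|Q|^{1/d'}\mathcal M_xm(x,s).
\]
Put $m^*=\mathcal M_t\mathcal M_xm$, so that $\norm{m^*}_{d'}\le C\norm m_{d'}\le C$. Averaging in $s$ yields
\begin{equation}\label{eq:rh}
\Big(\frac1{|Q|}\int_Qm^{d'}\Big)^{1/d'}\le C\inf_Qm^*\qquad\text{whenever }I\not\subset B.
\end{equation}

Let $K_0^{d'}=1+\norm m_{d'}^{d'}/h$ and $K\ge K_0$. Take the maximal boxes on which the mean of $m^{d'}$ exceeds $K^{d'}$. None of them has $\ell=1$, so their means are at most $2^{d+1}K^{d'}$. They are disjoint, and they cover almost all of $\{m>K\}\cap(O\times(h,T))$. Those with $I\not\subset B$ lie in $\{Cm^*\ge K\}$, by \eqref{eq:rh}. Therefore
\[
\int_{(0,T)\setminus B}\int_Om^{d'}\mathbf 1_{\{m>K\}}\le2^{d+1}K^{d'}\,\big|\{Cm^*\ge K\}\big|.
\]
Integrating against $dK/K$ over $(K_0,\infty)$ gives
\[
\int_{(0,T)\setminus B}\int_Om^{d'}\log^+(m/K_0)\le C\norm{m^*}_{d'}^{d'}\le C.
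\]
Since $K_0\le C$, the lemma follows.\qed

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

Represent each $q^n$ as in Lemma~\ref{lem:rep}. The energies $\En_n([0,T])$ are bounded by some $\En_0$. By Lemma~\ref{lem:occ}, the marginals $m_i^n=\int_0^1q^n\,dx_i$ are bounded in $L^{d'}(\Sigma)$, and the fluxes $\vt^nq^n$ are bounded in $L^1$.

\subsection*{Step 1: Compactness of the states}

For Lipschitz $\phi$ on $\overline\Omega$ and every $\theta>0$, Theorem~\ref{thm:disp} gives
\begin{equation}\label{eq:equi}
\Big|\int\phi\,dq^n(t)-\int\phi\,dq^n(s)\Big|\le\sqrt d\,\operatorname{Lip}(\phi)\big(\theta\En_n([s,t])+C_\theta(t-s)^{1/2}\big).
\end{equation}
The curves $q^n$ are thus equicontinuous in the $1$-Wasserstein distance. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a narrowly continuous curve $q$ with $q(0)=q_0$.

By \eqref{eq:duh} and the bound on the fluxes,
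\[
\int_h^T\norm{\tilde q^n(t)-P_h\tilde q^n(t-h)}_{L^1}\,dt\le C\sqrt h.
\]
For fixed $h$, the functions $P_h\tilde q^n(t-h)$ converge pointwise and boundedly. The interval $(0,h)$ contributes at most $2h$ to the $L^1$ distance between two states. So $q^n$ is a Cauchy sequence in $L^1(\Omega\times(0,T))$, and its limit is the density of $q(t)$ for a.e.\ $t$. The marginals of $q$ belong to $L^{d'}$, and hence $\vt q\in L^1$.

\subsection*{Step 2: Convergence of the bilinear term}

Fix $t$ and a test function $\phi$. Define $\wt^n=(w_i^{n,\pm})$ on $\Sigma$ by
\[
w_i^{n,+}=\int_0^1e^{-cx_i}\,\partial_i\phi\;q^n\,dx_i,\qquad w_i^{n,-}=-\int_0^1e^{-c(1-x_i)}\,\partial_i\phi\;q^n\,dx_i,
\]
and define $\wt$ from $q$ in the same way. Then $|w_i^{n,\pm}|\le Cm_i^n$, $\wt^n\to\wt$ in $L^1$, and $\wt\in L^{d'}$. The bilinear term in \eqref{eq:weak} is $\int\ut^n\cdot\wt^n$. Here and below, integrals are over $O\times(0,t)$, and a subscript restricts the time variable.

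Fix $M$, and let $B_n$ be the sets given by Lemma~\ref{lem:log}. Write
\[
\int\ut^n\cdot\wt^n-\int\ut\cdot\wt=\int(\ut^n-\ut)\cdot\wt+\int_{B_n^c}\ut^n\cdot(\wt^n-\wt)-\int_{B_n}\ut^n\cdot\wt+\int_{B_n}\ut^n\cdot\wt^n.
\]
We treat the four terms in turn.
\begin{itemize}
\item The first tends to zero by weak convergence.
\item The functions $\mathbf 1_{B_n^c}|\wt^n-\wt|^{d'}$ tend to zero in measure, and they are uniformly integrable by Lemma~\ref{lem:log}. By Vitali's theorem and H\"older's inequality, the second term tends to zero.
\item Since $|B_n|\le\eta_M^2$ and $\wt\in L^{d'}$, the third term tends to zero as $M\to\infty$, uniformly in $n$.
\item On each component $(s,s')$ of $B_n\cap(0,t)$, equation \eqref{eq:weak} gives
\[
\int_s^{s'}\!\!\int_O\ut^n\cdot\wt^n=\int\phi\,dq^n(s')-\int\phi\,dq^n(s)-\frac12\int_s^{s'}\!\!\int_\Omega q^n\Delta\phi.
\]
Summing \eqref{eq:equi} over the components bounds the fourth term by $C_\phi(\theta\En_0+C_\theta\eta_M+\eta_M^2)$.
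\end{itemize}
Let $n\to\infty$, then $M\to\infty$, and finally $\theta\to0$. The bilinear term converges, and so do the other terms of \eqref{eq:weak}. Thus $q$ is a weak solution for $\ut$.

The last assertion follows by applying this result to bounded truncations of $\ut$, whose states are given by Lemma~\ref{lem:rep}.\qed

\end{document}
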